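# Geometry that reacts to the data: sharp spectral bounds for shrinkage estimators of covariance

Claude

*Autonomous unpublished manuscript*

**Abstract.** In high dimension, a shrunken sample covariance matrix $S+A$ depends on the geometry of the observations as well as on their covariance. We ask what changes when the geometry of each observation may react to the earlier ones, while its conditional mean and covariance stay fixed.

For $1\ll p\ll n$ we find the sharp bounds on the extreme eigenvalues of $S+A$ and on its partial sums of eigenvalues. For white data, the Gaussian edges $1\pm2\sqrt{p/n}$ can be moved in to $1\pm\sqrt{3p/n}$ and no further. The same factor $\sqrt3/2$ governs the partial sums.

For $p\asymp n$, Gaussian noise minimizes $\mathbf E\operatorname{tr}f(S)$ at all noise levels and aspect ratios exactly when $f'$ is operator monotone. This fails for $\operatorname{tr}(S+t)^{-1}$. We compute the optimal value of that trace exactly when $p>n$ and $t$ is small, and show that its peak at $p=n$ is only logarithmic.

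## 1. Introduction

Let $X_1,\dots,X_n$ be centered observations in $\mathbb R^p$ and let $S=n^{-1}\sum_kX_kX_k'$. Ridge regression, regularized discriminant analysis and portfolio selection all use a shrunken matrix $S+A$. When $p$ is large, their performance is usually predicted by random matrix theory.

El Karoui and Kösters [9] examined how far these predictions can be trusted. They wrote the data as $R_kZ_k$, with independent concentrated vectors $Z_k$. At fixed covariance, the predictions hardly depend on the law of the $Z_k$, but they depend strongly on the radii $R_k$. This is their geometric sensitivity. Their radii may depend on one another but not on the $Z_k$, so the geometry is settled before the directions are drawn.

We ask what can happen when it is not. Call a sequence adapted to a filtration $(\mathcal F_k)$ *conditionally white* if
$$\mathbf E[X_k\mid\mathcal F_{k-1}]=0,\qquad \mathbf E[X_kX_k'\mid\mathcal F_{k-1}]=I .$$
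The rest of the conditional law of $X_k$, which is what we mean by its geometry, may depend on the past in any way. A constant conditional covariance $\Sigma\succ0$ reduces to this case by whitening. The class arises in several settings.

1. **Time series.** It consists of the processes whose first two moments cannot be predicted from the past.
2. **Sequential regression.** It describes randomized designs in which each covariate vector must be isotropic given the earlier ones.
3. **Random probing.** The second condition says exactly that $X_kX_k'g_k$ is conditionally unbiased for every vector $g_k$ computed from the earlier probes.

For i.i.d. isotropic data, a change of geometry cannot improve the basic quantity $\mathbf E\operatorname{tr}(S+t)^{-1}$ to leading order. Mourtada [17] proved this for $t=0$, and his argument extends to $t>0$ (see the Appendix). Is the Gaussian still the most favorable case once the geometry can react? If not, what replaces it?

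We are not aware of earlier work on this question. Recent deterministic equivalents and local laws [10, 14, 15] allow dependence within an observation, but they assume independent observations and control of quadratic forms. Martingale versions of the Marchenko–Pastur theorem [1, 11] give conditions under which the Gaussian answer persists. Our aim is to determine how far one can get beyond that answer.

Several tools are borrowed. Following a potential through rank-one updates is the method of Batson, Spielman and Srivastava [3], which was brought to covariance matrices in [7, 19]. The special role of determinants is familiar from [16]. The link between martingale control with power costs and nonlinear diffusion appears in [13].

Section 2 presents the results and a heuristic. Section 3 contains the full statements and proofs. Section 4 discusses statistical consequences, and Section 5 says what remains open.

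## 2. Strategy and overview of the results

Write $\mathcal W$ for the class of conditionally white sequences. Write $\mathcal W(\kappa)$ for the subclass in which
$$\mathbf E[(v'X_k)^4\mid\mathcal F_{k-1}]\le\kappa\quad\text{for all unit vectors }v .$$
This is the conditional form of the assumption on linear forms in [9]. All our lower bounds hold on the whole of $\mathcal W$. Our constructions lie in $\mathcal W(\kappa)$, with $\kappa$ depending on the desired accuracy but not on the dimension.

### 2.1 Reacting is worth one third more observations

**Theorem.** *Let $p\to\infty$ and $p/n\to0$. Uniformly in $1\le k\le p/2$,*
$$\inf_{\mathcal W}\ \mathbf E\sum_{j\le k}(\lambda_j(S)-1)\ \sim\ \frac{\sqrt3}{2}\ \mathbf E_{\rm Gauss}\sum_{j\le k}(\lambda_j(S)-1),$$
*where $\lambda_1\ge\lambda_2\ge\cdots$. The same holds for the sum of $1-\lambda_j(S)$ over the $k$ smallest eigenvalues.*

For each of these criteria, the best reacting geometry does as well as $4n/3$ Gaussian observations. Theorem 3.1 gives the answer for a general shrinkage target.

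### 2.2 The proportional regime

When $p/n\to\rho\in(0,\infty)$, Theorem 3.2 identifies the criteria for which reacting helps. It does not help for $\log\det(S+t)$, and it always helps for $\operatorname{tr}(S+t)^{-1}$. Theorem 3.3 gives the finite-sample identity
$$\inf_{\mathcal W}\mathbf E\operatorname{tr}(S+t)^{-1}=\frac{p-n}{t}+\sum_{j=p-n+1}^p\frac1{t+j/n},\qquad 0<t\le\frac{p/n-1}{20}.$$
In this range, the optimal nonzero spectrum is asymptotically uniform on $[\rho-1,\rho]$.

### 2.3 Heuristics

This subsection explains where our potential comes from. It is not used in the proofs.

Split $\mathbb R^p$ into many subspaces, on each of which the current matrix is nearly scalar. Draw each new observation inside one of them. A subspace with a fraction $w$ of the dimensions and a fraction $w\sigma^{-2}$ of the observations sees its rescaled eigenvalues spread with volatility $\sigma$. If the splitting is renewed often, the eigenvalues behave like independent martingales $dx=\sigma\,dW$, subject to $\mathbf E\sigma^{-2}\le1$.

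To minimize $\mathbf E(x_1-b)_+$, attach a multiplier $\mu$ to this constraint. With $\tau$ the time remaining, dynamic programming gives
$$\partial_\tau V=\min_\sigma\big(\tfrac12\sigma^2V''+\mu\sigma^{-2}\big)=\sqrt{2\mu V''}.$$
Thus $V''$ solves a fast diffusion equation started from a point mass. Its Barenblatt solution [20] gives $V=V_a(x-b)$, where $a^3=9\pi\mu\tau^2$ and
$$V_a(z)=\frac z2+\frac1\pi\Big(a+z\arctan\frac za\Big).\tag{1}$$
The proof must show that nothing more is gained from observations that mix distant eigenspaces or have heavy tails.

## 3. Results and proofs

**Notations.** We write $\overline{\operatorname{tr}}=p^{-1}\operatorname{tr}$. The operator and Frobenius norms are $\|\cdot\|$ and $\|\cdot\|_F$. Scalars added to matrices are multiples of $I$. The divided difference $(g(x)-g(y))/(x-y)$ is $g[x,y]$, with $g[x,x]=g'(x)$.

### 3.1 Classical facts

**(F1) Differentiation** [4, Ch. V]. Let $f$ be smooth, $e$ a unit vector, and $T$ symmetric with eigenpairs $(\lambda_j,v_j)$. At $s=0$, the first two derivatives of $\operatorname{tr}f(T+see')$ are
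$$e'f'(T)e\qquad\text{and}\qquad\sum_{i,j}f'[\lambda_i,\lambda_j](e'v_i)^2(e'v_j)^2 .$$
Also $\|\frac d{ds}f(T+see')\|_F\le\sup|f'|$.

**(F2) Loewner's theorems** [4, Ch. V]. A $C^1$ function $g$ is operator monotone on an open interval if and only if all the matrices $(g[x_i,x_j])$ with points in that interval are positive semidefinite. A bounded continuous operator monotone function on $[0,\infty)$ equals $g(0)+\int_{(0,\infty)}\frac x{x+t}\chi(dt)$ for a finite positive measure $\chi$.

**(F3) Spectral shift** [18, Ch. 11]. For a finite positive measure $\nu$ on $[0,\infty)$, let $m_\nu(z)=\int(x-z)^{-1}d\nu$. Then
$$1+m_\nu(z)=\exp\int_0^\infty\frac{\xi_\nu(x)}{x-z}dx,\qquad \xi_\nu(x)=\tfrac1\pi\arg(1+m_\nu(x+i0))\in[0,1],$$
and $\int\xi_\nu$ is the mass of $\nu$. If $\nu$ is the spectral measure of a matrix $T\succeq0$ at a vector $y$, then $\xi_\nu$ is an indicator function, and for Lipschitz $f$,
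$$\operatorname{tr}f(T+yy')-\operatorname{tr}f(T)=\int f'\xi_\nu .$$

**(F4) Gaussian matrices.** Let $\mathsf W$ be a $d\times d$ white Wishart matrix with $m$ degrees of freedom, where $d\to\infty$ and $d/m\to0$. The spectral distribution of $Z=(\mathsf W-m)/\sqrt{md}$ converges in probability to the semicircle law on $[-2,2]$ [2]. The eigenvalues of $\mathsf W^{1/2}$ are within $\sqrt d+u$ of $\sqrt m$ with probability at least $1-2e^{-u^2/2}$ [8]. It follows that the largest distance between an ordered eigenvalue of $Z$ and the matching semicircle quantile tends to $0$ in $L^1$.

When $p/n\to\rho>0$, the spectral distribution of a Gaussian $S$ tends to the Marchenko–Pastur law $F_\rho$ [6]. This law has a smooth positive density on $I_\rho=((1-\sqrt\rho)^2,(1+\sqrt\rho)^2)$. It satisfies $\int(x+t)^{-1}dF_\rho=(t+\gamma)^{-1}$, where $\gamma\in(0,1)$ solves $1/\gamma=1+\rho/(t+\gamma)$.

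### 3.2 On the largest eigenvalues of $S+A$

Write $A=t+\sqrt{p/n}\,B$. Then $S+A=1+t+\sqrt{p/n}\,M$, where
$$M=B+\sqrt{n/p}\,(S-I).$$
For $0<\alpha<1$ put
$$K_\alpha(M)=\min_b\{\alpha b+\overline{\operatorname{tr}}(M-b)_+\}.$$
This is a convex function of $M$. It is at most $\alpha\lambda_1(M)$, and it equals $p^{-1}\sum_{j\le k}\lambda_j(M)$ when $\alpha=k/p$. With $V_a$ from (1), define
$$\Lambda_\alpha(B)=\sup_{a>0}\ \min_b\Big\{\alpha b+\overline{\operatorname{tr}}\,V_a(B-b)-\frac{a^3}{9\pi}\Big\}.$$
Let $b_+(B)$ be the unique $b>\lambda_1(B)$ with $\overline{\operatorname{tr}}(b-B)^{-2}=1/3$.

**Theorem 3.1.** *Let $B$ be deterministic and symmetric, and put $\varepsilon_{n,p}=(p/n)^{1/4}+p^{-1/2}$.*

*(a) There is an absolute constant $C$ such that every sequence in $\mathcal W$ satisfies, for all $\alpha$,*
$$\mathbf EK_\alpha(M)\ge\Lambda_\alpha(B)-C\varepsilon_{n,p},\qquad \mathbf E\lambda_1(M)\ge b_+(B)-C\varepsilon_{n,p}^{1/4}.$$

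*(b) Given $\alpha$, $\beta$ and $\epsilon>0$, there is $\kappa$ with the following property. If $\|B\|\le\beta$, $p\ge\kappa$ and $n\ge\kappa p$, then one sequence in $\mathcal W(\kappa)$ has $\mathbf EK_\alpha(M)\le\Lambda_\alpha(B)+\epsilon$, and another has $\mathbf E\lambda_1(M)\le b_+(B)+\epsilon$.*

*The same statements hold for $B-\sqrt{n/p}\,(S-I)$, which covers the smallest eigenvalues.*

For $B=0$, write $\alpha=(\psi-\sin\psi\cos\psi)/\pi$ with $0<\psi<\pi$. The inner minimum is at $b=a\cot\psi$ and equals $a\sin^2\psi/\pi-a^3/(9\pi)$. Hence
$$\Lambda_\alpha(0)=\frac2{\sqrt3\,\pi}\sin^3\psi,\qquad b_+(0)=\sqrt3 .$$
The semicircle law gives $\frac4{3\pi}\sin^3\psi$ and $2$. This yields the theorem of Section 2.1. The case $k/p\to0$ follows because the average of the top $k$ eigenvalues decreases in $k$, and $\Lambda_\alpha(0)/\alpha\to\sqrt3$ as $\alpha\to0$.

For general $B$, a stationary pair satisfies $\overline{\operatorname{tr}}((B-b)^2+a^2)^{-1}=1/3$. This is Biane's subordination curve at variance $3$ [5]. It also bounds the Brown measure of $B$ plus a free circular element of that variance [12]. We do not use these connections.

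**• The potential**

Direct differentiation gives $0<V_a'<1$ and
$$V_a''=g_a^2,\qquad g_a(z)=\sqrt{\tfrac2\pi}\,\frac{a^{3/2}}{z^2+a^2},\qquad \partial_aV_a=\frac{a^2}{\pi(z^2+a^2)}=\sqrt{\tfrac a{2\pi}}\,g_a .\tag{2}$$
It follows that
$$z_+\le V_a(z)\le z_++\frac a\pi,\qquad\partial_a^2V_a\le\frac1{2\pi a},\qquad g_a\le a^{-1/2},\qquad|g_a'|\le \frac{g_a}a .\tag{3}$$

The property that rules out a gain from mixing eigenspaces is
$$V_a'[x,y]\ge g_a(x)g_a(y).\tag{4}$$
To check it, put $x=a\tan\phi$ and $y=a\tan\psi$. Then $V_a'(x)=\frac12+\frac1\pi(\phi+\sin\phi\cos\phi)$, so
$$V_a'[x,y]=\frac{\cos\phi\cos\psi}{\pi a}\Big(\frac{\phi-\psi}{\sin(\phi-\psi)}+\cos(\phi+\psi)\Big).$$
The first term in the parentheses is at least $1\ge\cos(\phi-\psi)$. The whole expression is therefore at least $\frac2{\pi a}\cos^2\phi\cos^2\psi$, which is (4).

Our potential is
$$\Psi_a(T)=\min_b\{\alpha pb+\operatorname{tr}V_a(T-b)\}.$$
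The minimizer $b(T)$ is the unique solution of $\operatorname{tr}V_a'(T-b)=\alpha p$, and it is smooth in $T$. Note that $\Psi_a(T+s)=\Psi_a(T)+\alpha ps$.

**Lemma 3.1.** *Let $\mathbf EXX'=I$, let $T$ be deterministic and symmetric, and put $g=g_a(T-b(T))$. For all $h,u>0$ and either sign,*
$$\mathbf E\Psi_a\big(T\pm h(XX'-I)\big)\ge\Psi_a(T)+uh\Big(\operatorname{tr}g-\sqrt{p/a}-p\sqrt{8u}\,a^{-3/4}\Big)-\frac{u^2}2 .$$

*Proof.* We treat the plus sign, the other being identical. Fix a unit vector $e$ and put
$$F(s)=\Psi_a(T+see'),\qquad b_s=b(T+see'),\qquad G_s=g_a(T+see'-b_s).$$
By (F1) and implicit differentiation, $F'(0)=e'V_a'(T-b_0)e$ and $\dot b_s=e'G_s^2e/\|G_s\|_F^2$. Using also (4),
$$F''(s)\ge(e'G_se)^2-\frac{(e'G_s^2e)^2}{\|G_s\|_F^2}\ge\gamma(s)^2,\qquad \gamma(s):=e'G_se-\frac{e'G_s^2e}{\|G_s\|_F}\ge0 .$$
By (F1) and (3),
$$\|\dot G_s\|_F\le a^{-3/2}+\dot b_s\|G_s\|_F/a\le2a^{-3/2}.$$
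Hence $|\dot\gamma|\le4\|\dot G_s\|_F\le L:=8a^{-3/2}$.

Write $\gamma=\gamma(0)$. We claim that for every $\ell\ge0$, however large,
$$F(\ell)-F(0)-\ell F'(0)\ge\ell u(\gamma-\sqrt{uL})-u^2/2.\tag{5}$$
If $\gamma\le\sqrt{uL}$, this follows from convexity. Otherwise put $w(s)=(\gamma-Ls)_+^2$. Then $F''\ge w$ and $\gamma^2-2\gamma Ls\le w\le\gamma^2$. The left side of (5) is at least
$$\int_0^\ell(\ell-s)w(s)\,ds\ge\int_0^{u/\gamma}(\ell-s)w(s)\,ds\ge\ell u\Big(\gamma-\frac{uL}\gamma\Big)-\frac{u^2}2 ,$$
which proves (5).

Now take $e=X/|X|$ (any unit vector if $X=0$) and $\ell=h|X|^2$. Then $\mathbf E\ell F'(0)=h\alpha p$, which cancels the effect of subtracting $hI$. Also $\mathbf E\ell=hp$ and $\mathbf E\ell\gamma=h(\operatorname{tr}g-\|g\|_F)$. Finally, $\|g\|_F\le\sqrt{p/a}$. ∎

**• Proof of Theorem 3.1(a)**

Since $\partial_aV_a\le1/\pi$, the supremum defining $\Lambda_\alpha$ may be restricted to $a\le\sqrt3$. Fix such an $a$. Put $h=(np)^{-1/2}$ and $M_k=B+h\sum_{i\le k}(X_iX_i'-I)$. Set $a_0=a$, and for $1\le k<n$ set
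$$\tau_k=1-k/n,\qquad a_k=a\tau_k^{2/3},\qquad\delta_k=a_{k-1}-a_k,\qquad u_k=\frac{\delta_k}h\sqrt{\frac{a_k}{2\pi}} .$$
We have $\delta_k\sqrt{a_k}\le\frac23(a_{k-1}^{3/2}-a_k^{3/2})=2a^{3/2}/(3n)$. Therefore $u_k^2/2\le pa^3/(9\pi n)$.

Let $g$ be the matrix of Lemma 3.1 for the pair $(a_k,M_{k-1})$. Use the minimizer for $a_k$ as a trial value of $b$ for $a_{k-1}$. By (2) and (3),
$$\Psi_{a_{k-1}}(M_{k-1})\le\Psi_{a_k}(M_{k-1})+u_kh\operatorname{tr}g+\frac{p\delta_k^2}{4\pi a_k}.$$
Apply Lemma 3.1 conditionally on $\mathcal F_{k-1}$. The terms in $\operatorname{tr}g$ cancel, leaving
$$\frac1p\mathbf E\big[\Psi_{a_k}(M_k)-\Psi_{a_{k-1}}(M_{k-1})\big]\ge-\frac{a^3}{9\pi n}-C\Big(\frac{\delta_k}{\sqrt p}+\frac{(p/n)^{1/4}}{n\sqrt{\tau_k}}+\frac1{n^2\tau_k^{4/3}}\Big).$$
The error terms sum over $k<n$ to at most $C(\varepsilon_{n,p}+n^{-2/3})\le C'\varepsilon_{n,p}$. By (3) and Jensen's inequality,
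$$p^{-1}\mathbf E\Psi_{a_{n-1}}(M_{n-1})\le\mathbf EK_\alpha(M_{n-1})+n^{-2/3}\le\mathbf EK_\alpha(M)+n^{-2/3}.$$
This proves the first inequality.

For the second, let $a=\varepsilon_{n,p}^{1/4}$ and $b=b_+(B)-a$. If $b\le\lambda_1(B)$, Jensen's inequality gives $\mathbf E\lambda_1(M)\ge b$. Otherwise we use that, for $z\ge0$, integrating (2) gives
$$V_a(-z)\ge\frac{a^3}{3\pi(z+a)^2},\qquad V_a'(-z)\ge\frac{2a^3}{3\pi(z+a)^3}.$$
The first bound gives $\overline{\operatorname{tr}}\,V_a(B-b)\ge a^3/(9\pi)$. The second, with Jensen's inequality, gives
$$\alpha:=\overline{\operatorname{tr}}\,V_a'(B-b)\ge\frac{2a^3}{3^{5/2}\pi}.$$
For this $\alpha$, our $b$ is the minimizer in the definition of $\Lambda_\alpha(B)$, so $\Lambda_\alpha(B)\ge\alpha b$. Thus
$$\mathbf E\lambda_1(M)\ge\mathbf EK_\alpha(M)/\alpha\ge b-Ca^{-3}\varepsilon_{n,p},$$
as required. ∎

**• Turning a scalar martingale into a geometry**

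Let $x_0$ be uniform on a fixed list of $J_0$ numbers. Let $\zeta_0,\dots,\zeta_R$ be semicircular on $[-2,2]$, independent of each other and of $x_0$. Take positive lengths $\Delta_r$ summing to $1$, and put
$$x_{r+1}=x_r+\sqrt{\Delta_r}\,\sigma_r(x_r)\zeta_r ,$$
where $\sigma_r$ is continuous and positive on the support of $x_r$.

**Lemma 3.2.** *Suppose $\mathbf E\sigma_r(x_r)^{-2}<\theta$ for all $r$, and put $\xi=x_0+\sqrt\theta(x_{R+1}-x_0)$. Let $B$ take the $J_0$ listed values on orthogonal subspaces whose dimensions differ by at most one. For each $\eta>0$ there is $\kappa$ such that, whenever $p\ge\kappa$ and $n\ge\kappa p$, some sequence in $\mathcal W(\kappa)$ satisfies*
$$\mathbf E\lambda_1(M)\le\operatorname{ess\,sup}\xi+\eta,\qquad\mathbf E\,\overline{\operatorname{tr}}\,\varphi(M)\le\mathbf E\varphi(\xi)+\eta$$
*for every $1$-Lipschitz $\varphi$.*

*Proof.* Divide $[-2,2]$ into $J$ intervals of equal semicircle mass, and round each $\zeta_r$ to the midpoint of its interval. As $J\to\infty$, the rounded chain converges uniformly to the original one. For large $J$ it therefore still satisfies the hypothesis. At time $r$ it has $J_0J^r$ histories $v$, each with probability $w=1/(J_0J^r)$ and a position $x_v$.

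Divide the sample into consecutive stages of sizes $n_r=n\Delta_r+O(1)$. At the start of stage $r$ we will have an orthogonal decomposition $I=\sum_vP_v$, determined by the past, with deterministic ranks $d_v\sim wp$. At stage $0$ it is the given decomposition for $B$.

During stage $r$, draw each observation from
$$\mathcal N(0,P_v/\pi_v)\quad\text{with probability}\quad\pi_v=\frac{w}{\theta\sigma_r(x_v)^2},$$
and set it to $0$ with the remaining probability. The hypothesis gives $\sum\pi_v<1$. The sequence is conditionally white, with fourth moments at most $3/\min\pi_v$.

The increment of $M_k$ over the stage is block diagonal. Its block $v$ is $h(\mathsf W_v-n_r\pi_v)/\pi_v$, where $\mathsf W_v$ is Wishart with a binomial number of degrees of freedom. The binomial fluctuation contributes $O(h\sqrt n)=O(p^{-1/2})$ in $L^2$. Moreover,
$$h\sqrt{n_r\pi_vd_v}/\pi_v\to\sqrt{\theta\Delta_r}\,\sigma_r(x_v).$$
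By (F4), the ordered eigenvalues of this block are uniformly close, in $L^1$, to this constant times the semicircle quantiles. Group its ordered eigenvectors into $J$ nearly equal groups. These define the projections for the next stage.

Put $N_r=\sum_vx_vP_v$, the sum being over histories at time $r$. In operator norm and in $L^1$, the increment over stage $r$ differs from $\sqrt\theta(N_{r+1}-N_r)$ by a quantity that vanishes as $p,n/p\to\infty$ and then $J\to\infty$. So $M$ is approximated in the same sense by
$$N_0+\sqrt\theta(N_{R+1}-N_0).$$
The decompositions are nested. The eigenvalues of this matrix are therefore the values of the rounded $\xi$, with asymptotically correct multiplicities. Weyl's inequality finishes the proof. Since the semicircle law is symmetric, the opposite sign in $M$ is handled in the same way. ∎

**• Proof of Theorem 3.1(b)**

We may assume $\epsilon<1$, and it suffices to obtain errors $O(\sqrt\epsilon)$.

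*Rounding the target.* Group the ordered eigenvalues of $B$ into $J_0$ nearly equal blocks. Replace each eigenvalue by the maximum of its block, rounded up to $\epsilon\mathbb Z$. This only increases $M$. Let $x_0$ be uniform on the block values. Only finitely many lists can occur, so we may treat the list as fixed.

The quantity $\Lambda_\alpha$ is a $1$-Lipschitz function of the spectral distribution in Wasserstein-1 distance. For large $J_0$ and $p$, its value at the law of $x_0$ is thus at most $\Lambda_\alpha(B)+2\epsilon$.

*The chain.* For $a\ge0$ and $b$ to be chosen, put
$$\sigma^2(\tau,x)=\frac{(x-b)^2+a^2\tau^{4/3}}{3\tau},\qquad\theta_0=\mathbf E\sigma^{-2}(1,x_0).$$
Use $R$ stages of length $\Delta=(1-\epsilon)/R$, with $\sigma_r=\sigma(\tau_r,\cdot)$ and $\tau_r=1-r\Delta$. Finish with one stage of length $\epsilon$ and $\sigma_R=1$. This last stage moves the chain by at most $2\sqrt\epsilon$.

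*Partial sums.* In the definition of $\Lambda_\alpha$ for the law of $x_0$, maximize over $a\in[\epsilon,\sqrt3]$, and let $b$ be the corresponding minimizer. The derivative in $a$ is $a^2(\theta_0-1)/(3\pi)$, which is nonpositive at $a=\sqrt3$. So either $\theta_0=1$, or $a=\epsilon$ and $\theta_0\le1$.

Let $\mathcal L=-\partial_\tau+\frac12\sigma^2\partial_x^2$ and $U(\tau,x)=V_{a\tau^{2/3}}(x-b)$. Direct calculation using (2) gives
$$\mathcal L\sigma^{-2}=0,\qquad\mathcal LU=-\frac{a^3}{9\pi}\sigma^{-2}.$$
For $\phi\in\{\sigma^{-2},U\}$ and $\tau\in[\epsilon,1]$, the functions
$$\partial_\tau^2\phi,\qquad(1+|x|)^2\partial_\tau\partial_x^2\phi,\qquad(1+|x|)^3\partial_x^3\phi$$
are bounded. A step from $x$ has size $O(\sqrt\Delta(1+|x|))$. By Taylor's formula, the mean increment of $\phi$ is $\Delta\mathcal L\phi+O(\Delta^{3/2})$, uniformly in $x$.

Consequently $\mathbf E\sigma^{-2}(\tau_r,x_r)=\theta_0+O(\sqrt\Delta)$ for $r<R$, and
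$$\mathbf E(x_R-b)_+\le\mathbf EU(\epsilon,x_R)=\mathbf EV_a(x_0-b)-\frac{a^3}{9\pi}\theta_0(1-\epsilon)+O(\sqrt\Delta).$$
Since $a^3(1-\theta_0)\le\epsilon^3$, for large $R$ we obtain
$$\alpha b+\mathbf E(x_{R+1}-b)_+\le\Lambda_\alpha(B)+O(\sqrt\epsilon).$$
The chain is a martingale, so this also bounds $\mathbf E|x_{R+1}-x_0|$ uniformly in $R$. Apply Lemma 3.2 with $\varphi(x)=(x-b)_+$, taking $\theta>1$ close to $1$ and then $R$ large.

*The largest eigenvalue.* Take $a=0$, and let $b$ be $b_+(B)+2\epsilon$ rounded up to $\epsilon\mathbb Z$. Comparing each block with the preceding one gives
$$\mathbf E(b-x_0)^{-2}\le\frac1{J_0\epsilon^2}+(1+o(1))\,\overline{\operatorname{tr}}(b_++\epsilon-B)^{-2}.$$
The last trace is at most $\frac13(1+\frac\epsilon{2\beta+2})^{-2}$. Hence $\theta_0\le1$ for large $J_0$ and $p$.

For $r<R$ we now have
$$b-x_{r+1}=(b-x_r)\big(1-\zeta_r\sqrt{\Delta/(3\tau_r)}\big).$$
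For small $\Delta$ each factor is positive, so $x_R<b$ surely. The inverse square of a factor has mean $1+\Delta/\tau_r+O(\Delta^2)$, and $1+\Delta/\tau_r\le\tau_r/\tau_{r+1}$. Therefore $\mathbf E\sigma_r(x_r)^{-2}\le1+O(\Delta)$. Lemma 3.2, with $\theta$ close to $1$, gives $\mathbf E\lambda_1(M)\le b_+(B)+O(\sqrt\epsilon)$. ∎

### 3.3 On the criteria for which the Gaussian remains optimal

**Theorem 3.2.** *Let $p/n\to\rho\in(0,\infty)$, and let $f\in C^2([0,\infty))$ have a bounded derivative.*

*(a) If $f'$ is operator monotone on $(0,\infty)$, then*
$$\liminf\ \inf_{\mathcal W}\mathbf E\,\overline{\operatorname{tr}}f(S)\ge\int f\,dF_\rho .$$

*(b) If $f'$ is not operator monotone on $I_\rho$, then for every $\kappa>3$ there are sequences in $\mathcal W(\kappa)$ with*
$$\limsup\mathbf E\,\overline{\operatorname{tr}}f(S)<\int f\,dF_\rho .$$

Changing the noise level replaces $f(x)$ by $f(sx)$, and $I_1=(0,4)$. So Gaussian noise is optimal at all levels and aspect ratios if and only if $f'$ is operator monotone on $(0,\infty)$.

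For $f(x)=1/(x+t)$, we have $f'[x,y]=(u+v)/(uv)^2$, with $u=x+t$ and $v=y+t$. Every Loewner matrix at two distinct points has negative determinant. Part (b) therefore applies for all $\rho$ and $t$, even with fourth moments arbitrarily close to the Gaussian ones.

*Proof of (a).* By (F2), $f$ is an affine function minus $\int t\log(1+x/t)\chi(dt)$. We have $\mathbf E\,\overline{\operatorname{tr}}S=1$ and $0\le t\log(1+x/t)\le x$. By Fatou's lemma, it suffices to bound $\mathbf E\log\det(I+S/t)$ from above for each fixed $t$.

Fix $\gamma\in(0,1]$. Put $S_k=n^{-1}\sum_{i\le k}X_iX_i'$ and $N_k=S_k+t+\gamma(1-k/n)$. With $N=N_{k-1}-\gamma/n$ and $q=X_k'N^{-1}X_k/n$,
$$\log\det N_k=\log\det N+\log(1+q)\le\log\det N+\gamma q+\gamma-1-\log\gamma,$$
$$\log\det N_{k-1}\ge\log\det N+\gamma\,\mathbf E[q\mid\mathcal F_{k-1}]-\frac p{2n^2t^2}.$$
Summing over $k$ gives
$$\limsup\frac1p\mathbf E\log\det(I+S/t)\le\min_{0<\gamma\le1}\Big\{\log\Big(1+\frac\gamma t\Big)+\frac{\gamma-1-\log\gamma}\rho\Big\}.$$
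The minimizer is the $\gamma$ of (F4). The right side has $t$-derivative $(t+\gamma)^{-1}-t^{-1}$ and vanishes at infinity. It therefore equals $\int\log(1+x/t)\,dF_\rho$. ∎

*Proof of (b).* Put $\mathcal J(\nu)=\int f'\xi_\nu$. This functional is weakly continuous. Indeed, by (F3), weak convergence of $\nu$ implies convergence of both the Stieltjes transform and the mass of $\xi_\nu\,dx$. We first show that $\mathcal J$ fails to be convex at $\nu_0=\rho F_\rho$.

By (F2) and mollification, there is a real $\omega\in C_c^\infty(I_\rho)$ with
$$Q:=\iint f'[x,y]\,\omega(x)\omega(y)\,dx\,dy<0 .$$
Let $\phi(z)=\int\omega(x)(x-z)^{-1}dx$. It is bounded and continuous on the closed upper half-plane. Let $d_0$ be the density of $\nu_0$ on $I_\rho$, and define on the real line
$$H=\operatorname{Re}\phi+(1+\operatorname{Re}m_{\nu_0})\,\omega/d_0 ,$$
the second term being zero off the support of $\omega$. This function is bounded and continuous.

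Partial fractions give $m_{H\nu_0}=\phi\,(1+m_{\nu_0})$. For small $\eta$, the measures $\nu_\pm=(1\pm\eta H)\nu_0$ are positive and satisfy
$$1+m_{\nu_\pm}=(1+m_{\nu_0})(1\pm\eta\phi).$$
Since $\phi$ is real on the real line off the support of $\omega$,
$$\mathcal J(\nu_+)+\mathcal J(\nu_-)-2\mathcal J(\nu_0)=\frac1\pi\int f'\operatorname{Im}\log(1-\eta^2\phi^2)=\eta^2Q+O(\eta^4).\tag{6}$$
In the last step we used $\pi^{-1}\operatorname{Im}\phi(x)^2=2\omega(x)\,\mathrm{p.v.}\!\int\frac{\omega(y)}{y-x}dy$ and symmetrized. Fix $\eta$ so small that (6) is negative and $3(1+\eta^2\sup H^2)\le\kappa$.

Draw all but the last $\lfloor\epsilon n\rfloor$ observations from $\mathcal N(0,I)$. Draw each remaining $X_k$ from $\mathcal N(0,I\pm\eta H(S_{k-1}))$, with a fresh fair sign. The resulting sequence is in $\mathcal W(\kappa)$.

Consider any $n\to\infty$, $\epsilon\to0$ and $k$ in the last phase. The matrix $S_{k-1}$ differs from a Gaussian sample covariance matrix by rank $O(\epsilon n)$, so its spectral distribution tends to $F_\rho$. Let $\nu$ be its spectral measure at $X_k/\sqrt n$. Given the past and the sign, the integral of a bounded continuous $\varphi$ against $\nu$ has mean
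$$n^{-1}\operatorname{tr}\big[\varphi(S_{k-1})(I\pm\eta H(S_{k-1}))\big]$$
and variance $O(1/n)$. Thus $\nu\to\nu_\pm$ weakly in probability.

Also $|\mathcal J(\nu)|\le\sup|f'|\,|X_k|^2/n$ is uniformly integrable. By (F3),
$$\mathbf E[\operatorname{tr}f(S_k)-\operatorname{tr}f(S_{k-1})]\to\tfrac12(\mathcal J(\nu_+)+\mathcal J(\nu_-)).$$
For Gaussian data the same argument gives the limit $\mathcal J(\nu_0)$. So for a small fixed $\epsilon$ and large $n$, each of the last $\lfloor\epsilon n\rfloor$ steps gains a fixed positive amount over the Gaussian. ∎

### 3.4 On $\operatorname{tr}(S+t)^{-1}$

Put $W_k=\sum_{i\le k}X_iX_i'$ and
$$\mathcal R(t)=\inf_{\mathcal W}\frac1n\mathbf E\operatorname{tr}(S+t)^{-1}=\inf_{\mathcal W}\mathbf E\operatorname{tr}(W_n+nt)^{-1}.$$

**Theorem 3.3.** *(a) If $0<t\le(p/n-1)/20$, then*
$$\mathcal R(t)=\frac{p-n}{nt}+\sum_{j=p-n+1}^p\frac1{nt+j}.$$

*(b) Let $p/n\to\rho\in(1/2,1]$, $t>0$ and $\delta=1-\rho+t$. Every limit point $r$ of $\mathcal R(t)$ satisfies*
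$$r+\log r\ge\log\frac\rho\delta-1,\qquad r\le\log\frac{\rho+t}\delta+1 .$$
*In particular, $r\sim\log(1/\delta)$ as $\delta\to0$.*

*For $0<\epsilon\le1/2$, the upper bounds are reached to within $\epsilon/t$ in $\mathcal W(3/\epsilon)$.*

**• Upper bounds**

Let $Y_k$ be uniform on the sphere of radius $\sqrt{p-k+1}$ in the orthogonal complement of $Y_1,\dots,Y_{k-1}$. Its conditional covariance is the projection $P_k$ onto that complement. The $Y_k$ are orthogonal, so they give exactly the value in (a).

For (b) with $\rho<1$, follow this rule until the complement has dimension $d=n-p$. Draw the remaining $2d$ vectors as standard Gaussians in that complement. They contribute at most $d/(d-1)$, the mean trace of an inverse Wishart matrix. The earlier vectors contribute
$$\sum_{d<j\le p}(nt+j)^{-1}\to\log\frac{\rho+t}\delta .$$
For $\rho=1$, use $\min(n,p)$ orthogonal vectors and set any others to zero. This gives the limit $\log((1+t)/t)$.

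It remains to restore whiteness. Using independent coins, let $X_k=Y_k/\sqrt{1-\epsilon}$ with probability $1-\epsilon$. Otherwise draw $X_k$ from $\mathcal N(0,(I-P_k)/\epsilon)$, where $P_k$ is in every case the conditional covariance of $Y_k$. This sequence belongs to $\mathcal W(3/\epsilon)$.

Omitting one $Y_k$ raises the trace by at most $1/(nt)$. Lengthening or adding vectors lowers it. The expected loss is thus at most $\epsilon/t$, and $\epsilon$ is arbitrary.

**• Lower bound in (a)**

Put $s=nt$ and $f_s(x)=1/(x+s)$. Let $E_k\subset(0,\infty)$ be the set where the spectral shift from $W_{k-1}$ to $W_k$ vanishes. For a decreasing Lipschitz $\varphi$ vanishing at infinity, (F3) gives
$$D_k\varphi:=\varphi(0)+\operatorname{tr}\varphi(W_k)-\operatorname{tr}\varphi(W_{k-1})=-\int_{E_k}\varphi' .$$
If $\Gamma_k$ is the Gram matrix of the first $k$ observations, then
$$\sum_kD_k\varphi=\operatorname{tr}\varphi(W_n)-(p-n)\varphi(0)=\operatorname{tr}\varphi(\Gamma_n).\tag{7}$$
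Let $r_k$ count the eigenvalues of $\Gamma_k$ in $[0,s/2]$. By interlacing, $r_k\le r_n$. Fix $k$ and put $\ell=p-k+1\ge20s$.

*Step 1: a bound at twice the shrinkage.* Let $G=(W_{k-1}+2s)^{-1}$, $q=X_k'GX_k$ and $w=1/(1+q)$. For $g,\mu>0$ and $0<w<1$,
$$wg^2-\mu g\,\frac w{1-w}\le(g-\sqrt{\mu g})_+^2 .$$
For $g\le\mu$ the left side is nonpositive. For $g>\mu$ this is the arithmetic–geometric mean inequality. Since $qw/(1-w)=1$, applying it to $G$ gives
$$\frac{X_k'G^2X_k}{1+q}\le\mu+X_k'(G-\sqrt{\mu G})_+^2X_k ,$$
which also holds when $X_k=0$.

Choose $\mu=\ell^2/(2s(2s+\ell)^2)$. The matrix on the right is then at most $(2s+\ell)^{-2}$. It vanishes on the eigenspaces of $W_{k-1}$ above $1/\mu-2s$, and $1/\mu-2s\le0.42s$.

Let $\Pi$ be the spectral projection of $W_{k-1}$ on $[0,s/2]$. Its rank is $\ell+r_{k-1}$. By the Sherman–Morrison formula,
$$D_kf_{2s}=\frac1{2s}-\frac{X_k'G^2X_k}{1+q}\ge f_{2s}(\ell)+\frac{\ell-X_k'\Pi X_k}{(2s+\ell)^2}.$$
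Taking expectations,
$$\mathbf ED_kf_{2s}\ge f_{2s}(\ell)-\frac{\mathbf Er_n}{(2s+\ell)^2}.\tag{8}$$

*Step 2: comparing the two shrinkage levels.* Put $c=(\ell+2s)^2/(\ell+s)^2\le9/8$. The function
$$(x+s)^{-2}-c(x+2s)^{-2}$$
is nonnegative on $[0,\ell]$, nonpositive beyond $\ell$, and at least $1/(8s^2)$ on $[0,s]$. Integrating it over $E_k$ gives
$$D_kf_s-cD_kf_{2s}\ge f_s(\ell)-cf_{2s}(\ell)+\frac{D_k(s-\cdot)_+}{8s^2}.$$
Together with (8), this yields
$$\mathbf ED_kf_s\ge f_s(\ell)-\frac{\mathbf Er_n}{\ell^2}+\frac{\mathbf ED_k(s-\cdot)_+}{8s^2}.$$

*Step 3: summing over $k$.* The negative terms total at most $\mathbf Er_n/(p-n)\le\mathbf Er_n/(20s)$ in absolute value. By (7), the last terms total
$$\frac{\mathbf E\operatorname{tr}(s-\Gamma_n)_+}{8s^2}\ge\frac{\mathbf Er_n}{16s}.$$
They therefore outweigh the negative terms. Applying (7) to $f_s$ proves (a).

**• Lower bound in (b)**

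Put $s=n\delta\ge nt$, and take $n$ so large that $s>1$. Let $U_k=s\,\mathbf E\operatorname{tr}(W_k+s)^{-1}$. For $G=(W_{k-1}+s)^{-1}$ we have $sG^2\preceq G$. The Sherman–Morrison formula and the concavity of $q/(1+q)$ give
$$U_k\ge U_{k-1}-\frac{U_{k-1}}{s+U_{k-1}} .$$
So in each step $U+(s-1)\log U$ decreases by at most
$$\frac{U_{k-1}}{s+U_{k-1}}+\frac{s-1}{s-1+U_{k-1}}\le1 .$$
Since $U_0=p$, we get $U_n+(s-1)\log(U_n/p)\ge p-n$. Now use $U_n\le s\,\mathbf E\operatorname{tr}(W_n+nt)^{-1}$, divide by $s$, and pass to the infimum and the limit. The result is
$$r+\log(\delta r/\rho)\ge-(1-\rho)/\delta\ge-1 .\qquad∎$$

## 4. Relevance to statistical problems

### 4.1 Portfolio risk and principal components

Suppose returns have conditional mean zero and constant conditional covariance $\Sigma$. The smallest ratio of in-sample variance to true variance, over all portfolios, is $\lambda_p(\Sigma^{-1}S)$.

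By Theorem 3.1, when $1\ll p\ll n$ its expectation is at most $1-(\sqrt3-o(1))\sqrt{p/n}$. This much underestimation of risk occurs under every such model, with no independence or tail assumption, and the constant is sharp. Likewise, the leading principal components of conditionally white noise show on average at least $\sqrt3/2\approx87\%$ of the spurious excess variance that the Gaussian model predicts.

In our constructions, both $X_k$ and $X_kX_k'-I$ are martingale differences. All autocorrelations of the observations, and of their squares, therefore vanish. These usual diagnostics do not reveal the dependence that moves the spectrum.

### 4.2 Ridge regression

Consider responses $X_k'\beta+e_k$ with independent standard Gaussian noise, and the prior $\beta\sim\mathcal N(0,I/(nt))$. Ridge regression is the Bayes rule, and its mean squared error is $\mathbf E\operatorname{tr}(W_n+nt)^{-1}$. Thus $\mathcal R(t)$ is the least Bayes risk of a sequential design that is isotropic at every step.

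For $\rho>1$, the term $(\rho-1)/t$ comes from unobserved directions and is common to all designs. The table compares the remaining risk, in the limit $n\to\infty$.

| Regime | Best i.i.d. design | Best reacting design |
|---|---|---|
| $\rho>1$, $t\to0$ | $1/(\rho-1)$ | $\log\frac\rho{\rho-1}$ |
| $\rho=1$, $t\to0$ | $\sim t^{-1/2}$ | $\sim\log(1/t)$ |
| $t\to0$, then $\rho\uparrow1$ | $\sim1/(1-\rho)$ | $\sim\log\frac1{1-\rho}$ |

At $\rho=1.01$, the first row reads $100$ against $4.6$. Conditional isotropy forces a peak at the interpolation threshold, but only a logarithmic one.

## 5. Conclusion

Once the geometry can react to the data, Gaussian predictions are no longer best cases. The criteria for which they remain so are those with an operator monotone derivative. For partial sums of eigenvalues with $p\ll n$, the sharp benchmark is the semicircle of radius $\sqrt3$ in place of $2$.

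Two problems remain open. We have not found $\mathcal R(t)$, or the optimal edges, at every fixed aspect ratio. We have also treated the two edges separately. For the two-sided error $\sqrt{n/p}\,\mathbf E\|S-I\|$, our results only place the optimal constant between $\sqrt3$ and $2$.

## Appendix. A remark on independent observations

We record the ridge version of Mourtada's leverage argument [17]. It shows that the gains for $\operatorname{tr}(S+t)^{-1}$ are not available to i.i.d. data.

Let the $X_k$ be i.i.d. and isotropic, and put $T_k=\mathbf E\operatorname{tr}(W_k+nt)^{-1}$. The variable $q=X_{n+1}'(W_n+nt)^{-1}X_{n+1}$ has mean $T_n$. By exchangeability and Jensen's inequality,
$$p-ntT_{n+1}=(n+1)\,\mathbf E\frac q{1+q}\le(n+1)\frac{T_n}{1+T_n}.$$
Since $T_{n+1}\le T_n$, the lower limit of $T_n$ is at least the positive root of $tT+T/(1+T)=\rho$. By (F4), this root is the Gaussian limit.

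## References

1. R. Adamczak. On the Marchenko–Pastur and circular laws for some classes of random matrices with dependent entries. *Electron. J. Probab.* 16 (2011).
2. Z. D. Bai and Y. Q. Yin. Convergence to the semicircle law. *Ann. Probab.* 16 (1988).
3. J. Batson, D. Spielman and N. Srivastava. Twice-Ramanujan sparsifiers. *SIAM J. Comput.* 41 (2012).
4. R. Bhatia. *Matrix Analysis*. Springer, 1997.
5. P. Biane. On the free convolution with a semi-circular distribution. *Indiana Univ. Math. J.* 46 (1997).
6. Z. D. Bai and J. W. Silverstein. *Spectral Analysis of Large Dimensional Random Matrices*, 2nd ed. Springer, 2010.
7. D. Chafaï and K. Tikhomirov. On the convergence of the extremal eigenvalues of empirical covariance matrices with dependence. arXiv:1509.02231.
8. K. Davidson and S. Szarek. Local operator theory, random matrices and Banach spaces. In *Handbook of the Geometry of Banach Spaces* I, 2001.
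9. N. El Karoui and H. Kösters. Geometric sensitivity of random matrix results: consequences for shrinkage estimators of covariance and related statistical methods. arXiv:1105.1404.
10. Z. Fan, R. Ma, E. Paquette and Z. Wang. Anisotropic local law for non-separable sample covariance matrices. arXiv:2602.17960.
11. F. Götze and A. Tikhomirov. Limit theorems for spectra of random matrices with martingale structure. *Theory Probab. Appl.* 51 (2007).
12. C.-W. Ho and P. Zhong. Brown measures of free circular and multiplicative Brownian motions with self-adjoint and unitary initial conditions. *J. Eur. Math. Soc.* 25 (2023).
13. M. Huesmann and D. Trevisan. A Benamou–Brenier formulation of martingale optimal transport. *Bernoulli* 25 (2019).
14. C. Louart. Resolvent convergence under heterogeneous second-moment profiles and quadratic-form control. arXiv:2109.02644.
15. R. Ma and T. Misiakiewicz. The anisotropic local law for sample covariance matrices under quadratic-form concentration. arXiv:2609.09440.
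16. A. Marcus, D. Spielman and N. Srivastava. Interlacing families II: mixed characteristic polynomials and the Kadison–Singer problem. *Ann. of Math.* 182 (2015).
17. J. Mourtada. Exact minimax risk for linear least squares, and the lower tail of sample covariance matrices. *Ann. Statist.* 50 (2022).
18. B. Simon. *Trace Ideals and Their Applications*, 2nd ed. AMS, 2005.
19. N. Srivastava and R. Vershynin. Covariance estimation for distributions with $2+\varepsilon$ moments. *Ann. Probab.* 41 (2013).
20. J. L. Vázquez. *Smoothing and Decay Estimates for Nonlinear Diffusion Equations*. Oxford University Press, 2006.
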